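# Two-sided Berry–Esseen bounds and an Edgeworth expansion for the madogram of an extreme value copula

Claude

*Autonomous unpublished manuscript*

**Condition 1.**

1. *The vectors $X_1,\dots,X_T$ are i.i.d. in $\mathbb R^d$, $d\ge2$, with continuous margins $F_j$ and extreme value copula*
$$C(u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\},\qquad \ell(y)=\int\max_j y_jw_j\,H(dw).$$
*The spectral measure $H$ lives on the unit simplex and satisfies $\int w_j\,dH=1$ for all $j$.*
2. *Exponents $a_1,\dots,a_d>0$ are fixed, and $\ell$ is differentiable at the single point $x=(1/a_1,\dots,1/a_d)$.*
3. *For some $\kappa>0$, $L:=\ell(x)\ge\max_jx_j+\kappa$.*

The next condition says that no two coordinates are comonotone. It is needed only for lower bounds, and it follows from Condition 1 when $d=2$.

**Condition 2.** *$\gamma:=\max_{j\ne l}\int\sqrt{w_jw_l}\,dH<1$.*

**Definition 1.** *Put $U_{tj}=F_j(X_{tj})$, $h_j(u)=u^{a_j}$ and $Y_{tj}=h_j(U_{tj})$, and write $U,Y$ for a generic row. The madogram is*
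$$\nu=\mathbb E\,g(Y),\qquad g(y)=\max_jy_j-\frac1d\sum_jy_j.$$
*Let $I_{tj}\in\{0,1\}$ indicate that $X_{tj}$ is observed. Put $I_{t*}=\prod_jI_{tj}$, $T_j=\sum_tI_{tj}$ and $T_*=\sum_tI_{t*}$. The estimator is*
$$\hat\nu_T=\frac1{T_*}\sum_tI_{t*}\,g(\hat Y_t),\qquad \hat Y_{tj}=h_j(\hat F_j(X_{tj})),\qquad \hat F_j(y)=\frac1{T_j}\sum_tI_{tj}1_{\{X_{tj}\le y\}}.$$

The choice $d=2$, $a=(\lambda,1-\lambda)$ gives the λ-FMadogram of [NGCD09]. Taking for the $a_j$ the reciprocals of weights summing to one gives the multivariate madogram of [MPN+17]. The following is known.

**Proposition 1** (Theorem 2.4 of [MPN+17], Proposition 1 of [BDLT22])**.** *Suppose that each partial derivative $\partial_j\ell$ is continuous on $\{y_j>0\}$, and that the data are complete or missing completely at random. Then, for the multivariate madogram, $\sqrt T(\hat\nu_T-\nu)$ has a centred Gaussian limit.*

Theorem 2 of [Ms] states this convergence for the λ-FMadogram and encloses the limiting variance between two bounds. The variance is computed exactly in [BDLT22]. None of these results says how accurate the Gaussian approximation is. That is the question answered here.

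Consider first the λ-FMadogram. Suppose that the Pickands function $A$ is differentiable at $\lambda$ and that $A(\lambda)>\max(\lambda,1-\lambda)$. We prove that the Kolmogorov distance $d_T$ between the standardised estimator and the normal law satisfies
$$d_T+T^{-1/2}\asymp T^{-1/2}+\int_{(0,1)}k_\beta\big(\sqrt T\,|s-\lambda|\big)\,dA'(s),\tag{1}$$
where
$$k_\beta(z)=(1+z)^{-3}+\{(1+z)\log(e+z)\}^{-\beta},\qquad \beta=\frac{2\{A(\lambda)+\lambda(1-\lambda)\}}{\max(\lambda,1-\lambda)}-1.$$
In particular, the classical rate $T^{-1/2}$ holds if and only if $A(\lambda+\eta)+A(\lambda-\eta)-2A(\lambda)=O(\eta^2)$. Under the smoothness assumed in [Ms], convergence can be arbitrarily slow.

Theorem 1 gives such bounds in every dimension, with constants that are uniform in the copula. Theorem 2, the main result, identifies the error itself: it is a one-term Edgeworth expansion, valid under Condition 1 alone, whose leading term need not be a polynomial. Theorem 3 extends both to data missing completely at random.

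For two independent coordinates and complete data, $\hat\nu_T$ is a permutation statistic and the rate $T^{-1/2}$ follows from [Bol84]. See [Sch26] for expansions of linear rank statistics in that setting. Finite-sample linearisations of a different estimator, the empirical tail dependence function, are given in [BCEV26]. We know of no published rate or expansion for the madogram under dependence.

Our upper bound uses the inequality of [CS07], and the form of (1) follows [Hal82]. The idea of setting a few observations aside to gain smoothness comes from work on U-statistics such as [BGvZ86].

Until Condition 3, the indicators $I_{tj}$ are deterministic and $T_*\ge p_0T$ for some $p_0>0$. This includes complete data. The constants $c,K$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,a,\kappa,p_0$, and also on $\gamma$ when Condition 2 is used. We write $N$ for a standard normal variable, and $\Phi,\varphi$ for its distribution function and density.

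**Definition 2.** *Put $w^*=\max_jx_jw_j$ and $\mu(dw)=w^*H(dw)$. Condition 1.2 means that $w^*$ is attained at a unique index $J(w)$ for $H$-almost every $w$. Set*
$$\theta_j(w)=\frac{w^*}{x_jw_j}-1\in[0,\infty],\qquad \beta_{jl}=2(L+1)\min(a_j,a_l)-1>1,$$
$$r(\varepsilon)=\varepsilon+\int\sum_{j\ne J(w)}k_{\beta_{jJ(w)}}\big(\theta_j(w)/\varepsilon\big)\,\mu(dw).$$

We have $r(\varepsilon)\lesssim1$ on $(0,1]$, and $r(\varepsilon)\to0$ as $\varepsilon\to0$ by dominated convergence.

The function $r$ measures how often ranking errors can change the position of the maximum in $g$. To make this precise, let $J$ be the index of the largest $Y_j$, and put
$$\tau_j=U_j^{a_j-1}\sqrt{U_j(1-U_j)},\qquad\bar\tau_j=\tau_j\vee\tau_J,\qquad\Gamma_j=Y_J-Y_j,$$
$$Q(\varepsilon)=\mathbb E\sum_{j\ne J}\bar\tau_j1_{\{\Gamma_j\le\varepsilon\bar\tau_j\}},\qquad \Lambda=\sum_{j\ne J}\bar\tau_j\min\{1,(\varepsilon\bar\tau_j/\Gamma_j)^5\}.$$

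**Lemma 1.** *For $\varepsilon>0$ and $b\ge1$,*
$$Q(\varepsilon)+\varepsilon\asymp r(\varepsilon),\qquad Q(b\varepsilon)\lesssim b^4r(\varepsilon),\qquad\mathbb E\Lambda\lesssim r(\varepsilon).$$
*The terms of $\Lambda$ with $\Gamma_j>b\varepsilon\bar\tau_j$ have total expectation $\lesssim r(\varepsilon)/b$.*

*Proof.* We use the Poisson representation of [dH84]. Let $(s_i,w^i)$ be a Poisson process with intensity $ds\,\mu(dw)$ on $(0,\infty)$ times the simplex, and let $\xi_j=\min_is_i(1+\theta_j(w^i))$. The void probabilities show that $(e^{-\xi_j})_j$ has the law of $Y$.

Let $(S,w)$ be the first point and $S'$ the second arrival time. Then $S$, $w$ and $S'-S$ are independent, $w$ has law $\mu/L$, and $S$ and $S'-S$ are exponential with rate $L$. Moreover $J=J(w)$, $Y_J=e^{-S}$, and for $j\ne J$
$$\min(S\theta_j(w),S'-S)\le\xi_j-S\le S\theta_j(w).\tag{2}$$

Write $v_j(s)=(e^{x_js}-1)^{1/2}$, so that $\tau_j=e^{-\xi_j}v_j(\xi_j)$. Put $\bar v_j=v_j(S)\vee v_J(S)$ and
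$$Q^\circ(\varepsilon)=\mathbb E\sum_{j\ne J}e^{-S}\bar v_j1_{\{\xi_j-S\le\varepsilon\bar v_j\}}.$$
The event that $\varepsilon v_l(\xi_l)>\min(1,\xi_l)/4$ for some $l$ has probability $\lesssim\varepsilon^2$. Since $\bar\tau_j$ and $e^{-S}\bar v_j$ have bounded second moments, it contributes $O(\varepsilon)$ to $Q$ and to $Q^\circ$.

Outside this event, each of the inequalities $\Gamma_j\le\varepsilon\bar\tau_j$ and $\xi_j-S\le\varepsilon\bar v_j$ implies $\xi_j-S\le\min(1,\xi_j)/3$, and hence $\xi_j-S\le\min(1,S)$. In that case $\bar\tau_j\asymp e^{-S}\bar v_j$ and $\Gamma_j\asymp e^{-S}(\xi_j-S)$. Therefore
$$Q(\varepsilon)\lesssim Q^\circ(K\varepsilon)+\varepsilon,\qquad Q^\circ(\varepsilon)\lesssim Q(K\varepsilon)+\varepsilon.\tag{3}$$

By (2), replacing $\xi_j-S$ by $S\theta_j(w)$ in $Q^\circ$ costs at most $L\varepsilon\,\mathbb E\sum_je^{-S}\bar v_j^2\lesssim\varepsilon$. After this replacement, the integral over $S$ is
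$$\int_0^\infty e^{-(L+1)s}v(s)1_{\{zs\le v(s)\}}\,ds,\qquad z=\theta_j(w)/\varepsilon,\quad v=v_j\vee v_J.$$
On $s\le1$ we have $v(s)\asymp\sqrt s$, and this part is of order $(1+z)^{-3}$.

On $s\ge1$ we have $v(s)\asymp e^{\bar xs/2}$ with $\bar x=x_j\vee x_J$. For large $z$ the constraint then reads $s\ge s_z$, where $e^{\bar xs_z/2}\asymp z\log z$, so this part is of order $(z\log z)^{-\beta_{jJ}}$. Hence $Q^\circ(\varepsilon)+\varepsilon\asymp r(\varepsilon)$.

Separating the cases $\beta\ge3$ and $\beta<3$ gives $k_\beta(z/b)\lesssim b^4k_\beta(z)$, so $r(b\varepsilon)\lesssim b^4r(\varepsilon)$. With (3), this proves the assertions on $Q$. Those on $\Lambda$ follow from $\sum_{i\ge0}(2^ib)^{-5}Q(2^{i+1}b\varepsilon)\lesssim r(\varepsilon)/b$. □

From now on $\varepsilon=T^{-1/2}$ and $r=r_T=r(\varepsilon)$. We next describe the linear part of the estimator. Put $c_j=1_{\{J=j\}}-1/d$ and
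$$\psi_j(u)=\mathbb E\big[c_jh_j'(U_j)(1_{\{u\le U_j\}}-U_j)\big].$$
Then $|\psi_j|\le1$ and $\mathbb E\psi_j(U_j)=0$.

Let $\pi$ be a law on $\{0,1\}^d$, and let $I\sim\pi$ be independent of $U$. Put $I_*=\prod_jI_j$, $p_j=\mathbb EI_j$ and $p=\mathbb EI_*\ge p_0$. Define
$$\Psi(I,U)=\frac1\sigma\Big\{\frac{I_*}p(g(Y)-\nu)+\sum_j\frac{I_j}{p_j}\psi_j(U_j)\Big\},$$
where $\sigma=\sigma(\pi)$ is chosen so that $\mathbb E\Psi^2=1$. Write $\Psi_*(U)$ for the value at $I=(1,\dots,1)$.

**Lemma 2.** *We have $\sigma\asymp1$, and the law of $\Psi_*(U)$ is not carried by any arithmetic progression.*

*Proof.* On $\{J=j\}$ we have $U_j=e^{-x_jS}$, and $S$ is independent of $J$. Integrating over $S$ gives
$$\psi_j(U_j)=\text{const}+Y_j/d-b_jY_j^{1+L-x_j},\qquad b_j=\frac{a_j\,\mu\{J=j\}}{1+L-x_j}\in[0,1].$$
Since $0\le1/p-1/p_j\le1/p-1$, there is a constant $y_*$ such that
$$Y_J-(d/p)Y_J^{1+\kappa}\le\sigma\Psi_*(U)-y_*\le Y_J/p.\tag{4}$$
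Also $\mathbb P(Y_J\le y)=y^L$. So $y_*$ is an accumulation point of the support of $\sigma\Psi_*(U)$, which proves the second claim.

For complete data, put $y_0=(2d)^{-1/\kappa}$. The middle term of (4) is at least $y_0/4$ on $\{y_0/2\le Y_J\le y_0\}$, and at most $y_0/8$ on $\{Y_J\le y_0/8\}$. As $\max_jx_j\le L\le\sum_jx_j$, both events have probability at least $c$. Hence $\sigma\ge c$.

For general $\pi$, $\mathbb E[\sigma\Psi\mid U]$ is the corresponding complete-data variable, so $\sigma$ can only be larger. The upper bound is clear. □

Let $\pi_T$ be the empirical law of $I_1,\dots,I_T$ and let $\sigma_T=\sigma(\pi_T)$. Let $\zeta_t=\varepsilon\Psi(I_t,U_t)$, computed with $\pi_T$. The $\zeta_t$ are independent and centred, $|\zeta_t|\lesssim\varepsilon$, and $W=\sum_t\zeta_t$ has variance one.

For a complete row $t$, put $e_{tj}=\hat Y_{tj}-Y_{tj}$ and $R_t=\max_j\hat Y_{tj}-\hat Y_{tJ_t}\in[0,1]$. Then $g(\hat Y_t)=g(Y_t)+\sum_jc_{tj}e_{tj}+R_t$, and so
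$$Z:=\frac{\sqrt T(\hat\nu_T-\nu)}{\sigma_T}=W+\Xi,\qquad\Xi=B+\Delta,$$
where
$$\Delta=\frac{\sqrt T}{\sigma_TT_*}\sum_tI_{t*}R_t,\qquad B=\frac1{\sigma_T}\sum_jB_j,\qquad B_j=\frac{\sqrt T}{T_*}\sum_tI_{t*}c_{tj}e_{tj}-\frac{\sqrt T}{T_j}\sum_iI_{ij}\psi_j(U_{ij}).$$

A superscript $(i)$ means that $U_i$ is replaced by an independent copy $U_i'$. Let $t\ne i$ be complete and $I_{ij}=1$. Let $u^\circ$ be $\hat F_j(X_{tj})$ without the contribution of row $i$, and put $\delta_{tj}=h_j(u^\circ+1/T_j)-h_j(u^\circ)$. Then
$$\hat Y_{tj}=h_j(u^\circ)+\delta_{tj}1_{\{U_{ij}\le U_{tj}\}},\qquad\sum_{t\ne i}I_{t*}\delta_{tj}\le1,\tag{5}$$
because the values $u^\circ$ are distinct multiples of $1/T_j$. If $I_{ij}=0$, set $\delta_{tj}=0$.

By (5), replacing one row changes each of $Z$, $W$, $\Delta$ and $B$ by at most $K\varepsilon$. Consequently,
$$\text{given any two rows, }Z\text{ and }\Delta\text{ lie within }K\varepsilon\text{ of copies of themselves that are independent of those rows.}\tag{6}$$

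Put $a_0=\min(a_1,\dots,a_d,1/4)$.

**Lemma 3.** *Fix a complete row $t$ and a coordinate $j$, and drop these indices. Write $u=U_{tj}$, $\hat u=\hat F_j(X_{tj})$ and $\tilde e=e-h'(u)(\hat u-u)$. Let $\|\cdot\|_q$ be the $L^q$ norm conditional on $U_t$ and on at most two other rows. For each fixed $q\ge1$ and $u\ge\varepsilon^2$,*
$$\|e\|_q\lesssim\varepsilon\tau+\varepsilon^2u^{a-1},\qquad\|\tilde e\|_q\lesssim\varepsilon^2u^{a-1},\qquad\|T_j\delta-h'(u)\|_q\lesssim\varepsilon u^{a-3/2},$$
*the last when $I_{ij}=1$. For all $u\in(0,1)$,*
$$\|e\|_q\lesssim\varepsilon u^{a_0-1/2},\qquad\|\tilde e\|_q\lesssim\varepsilon^2u^{a_0-1}.$$

*Proof.* The count $T_j\hat u\ge1$ differs by a bounded amount from a binomial variable with parameters $T_j-O(1)$ and $u$. Rosenthal's inequality gives $\|\hat u-u\|_q\lesssim\varepsilon\sqrt{u(1-u)}+\varepsilon^2$.

Let $u\ge\varepsilon^2$. Then $\hat u/u$ has bounded moments of every real order. For negative orders, use $\hat u/u\ge1/(T_ju)$ and the Chernoff bound $\mathbb P(\hat u<u/2)\lesssim e^{-cT_ju}$. The same holds for $u^\circ$. Taylor's formula and Hölder's inequality now give the first three bounds.

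For $u<\varepsilon^2$, all moments of $\hat u/\varepsilon^2$ are bounded, so $\|e\|_q\lesssim\varepsilon^{2a}$. The last two bounds follow. □

We first treat the smooth part of the remainder.

**Lemma 4.** *$\|B-B^{(i)}\|_2\lesssim\varepsilon^2$ and $\|B\|_2\lesssim\varepsilon$.*

*Proof.* If $I_{ij}=0$, then $B_j$ does not depend on $U_i$. Otherwise (5) shows that, up to a term not depending on $U_i$,
$$B_j=\frac{\sqrt T}{T_*}I_{i*}c_{ij}e_{ij}+\frac{\sqrt T}{T_j}\Omega(U_{ij}),$$
where
$$\Omega(u)=\frac1{T_*}\sum_{t\ne i}I_{t*}c_{tj}T_j\delta_{tj}1_{\{u\le U_{tj}\}}-\mathbb E[c_jh_j'(U_j)1_{\{u\le U_j\}}].$$
Lemma 3 gives $\|e_{ij}\|_2\lesssim\varepsilon$ for a complete row $i$. By (5), $|\Omega|\lesssim1$.

For $u\ge\varepsilon^2$, write $T_j\delta_{tj}=h_j'(U_{tj})+\{T_j\delta_{tj}-h_j'(U_{tj})\}$. The first part yields an average of independent terms. For the second, expand the square and apply Lemma 3 conditionally on each pair of rows. This gives
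$$\mathbb E\,\Omega(u)^2\lesssim\varepsilon^2\Big\{1+\int_u^1v^{2a_j-2}dv+\Big(\int_u^1v^{a_j-3/2}dv\Big)^2\Big\}\lesssim\varepsilon^2u^{2a_0-1}.$$
Integrating in $u$ gives $\|\Omega(U_{ij})\|_2\lesssim\varepsilon$, which proves the first claim.

The Efron–Stein inequality then gives $\operatorname{Var}B\lesssim\varepsilon^2$. Finally $\mathbb E[\hat u-u\mid U_t]=(1-u)/T_j$, so $|\mathbb E[e_{tj}\mid U_t]|\lesssim\varepsilon^2U_{tj}^{a_0-1}$. Hence $|\mathbb EB|\lesssim\varepsilon$. □

The rate comes from $\Delta$. The next two lemmas bound it from above and from below.

**Lemma 5.** *We have $\|\Xi\|_2+\|\Delta\|_2\lesssim r$. Let $V\ge0$ be a function of the sample with $\mathbb E[V^2\mid U_t,U_i]\le v^2$ for all $t,i$. Then*
$$\mathbb E\big[|\Xi-\Xi^{(i)}|\,V\big]\lesssim\varepsilon rv.$$

*Proof.* Fix a complete row $t$ and evaluate $J,\tau,\Gamma,\Lambda$ at $U_t$. Let $\mathcal G$ be the event that $U_{tj}(1-U_{tj})\ge\varepsilon^2$ for all $j$. Then $\mathbb P(\mathcal G^c)\lesssim\varepsilon^2$.

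On $\mathcal G$, Lemma 3 gives $\|e_{tj}\|_q\lesssim\varepsilon\tau_j$. Hence, given $U_t$ and possibly one other row,
$$\mathbb P(\hat Y_{tj}\ge\hat Y_{tJ}\mid\cdot)\lesssim\min\{1,(\varepsilon\bar\tau_j/\Gamma_j)^{20}\}.\tag{7}$$
Since $R_t\le\sum_{j\ne J}|e_{tj}-e_{tJ}|1_{\{\hat Y_{tj}\ge\hat Y_{tJ}\}}$, we get $\mathbb E[R_t^2\mid U_t]\lesssim\varepsilon^2\Lambda^2$ on $\mathcal G$. Off $\mathcal G$ we use $R_t\le1$. Conditional Cauchy–Schwarz and Lemma 1 give
$$\mathbb E[R_tV]+\mathbb E[R_t^{(t)}V]\lesssim\varepsilon rv,\tag{8}$$
where for the second term we condition on $U_t'$.

In particular $\mathbb E[\Delta V]\lesssim rv$. By (6) we may take $V=\Delta$ and $v=\|\Delta\|_2+K\varepsilon$, which yields $\|\Delta\|_2\lesssim r$. With Lemma 4, this proves the first claim.

Now let $i\ne t$, and put $\iota_l=|1_{\{U_{il}\le U_{tl}\}}-1_{\{U'_{il}\le U_{tl}\}}|$. By (5),
$$|R_t-R_t^{(i)}|\le\sum_{j\ne J}(\delta_{tj}\iota_j+\delta_{tJ}\iota_J)\,1_{\{\hat Y_{tj}\ge\hat Y_{tJ}\text{ or }\hat Y^{(i)}_{tj}\ge\hat Y^{(i)}_{tJ}\}}.$$
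Condition on $U_t,U_i,U_i'$ and apply Hölder's inequality with exponents $4,4,2$ to $\delta$, the indicator and $V$. Here $\|\delta_{tl}\|_4\lesssim\varepsilon^2U_{tl}^{a_l-1}$ when $U_{tl}\ge\varepsilon^2$. Then average over $U_i,U_i'$, using $\mathbb E[\iota_l\mid U_t]=2U_{tl}(1-U_{tl})$.

By (7), on $\mathcal G$ the result is
$$\mathbb E\big[|R_t-R_t^{(i)}|V\mid U_t\big]\lesssim\varepsilon^2v\Lambda.$$
Off $\mathcal G$ the same expectation is $\lesssim\varepsilon^2v$: drop the indicator, and use $\delta_{tl}\le1$ when $U_{tl}<\varepsilon^2$. Thus $\mathbb E[|R_t-R_t^{(i)}|V]\lesssim\varepsilon^2rv$.

Sum over $t$, using (8) for $t=i$. This gives $\mathbb E[|\Delta-\Delta^{(i)}|V]\lesssim\varepsilon rv$. Lemma 4 handles $B$. □

We shall use the Wasserstein bound in the central limit theorem [CGS11, Chapter 3]. If the $y_i$ are independent and centred, $|y_i|\le b$, their sum has variance $s^2$, and $f$ is 1-Lipschitz, then
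$$\Big|\mathbb Ef\Big(\sum_iy_i\Big)-\mathbb Ef(sN)\Big|\lesssim b.\tag{9}$$

**Lemma 6.** *Under Condition 2, $\mathbb E\Delta\ge cr-K\varepsilon$.*

*Proof.* We may assume $p_0T\ge2$. Let $u=e^{-s}$, $u'=e^{-s'}$ and $j\ne l$. Since $\int\min(sw_j,s'w_l)\,dH\le\gamma\sqrt{ss'}$,
$$\operatorname{cov}(1_{\{U_j\le u\}},1_{\{U_l\le u'\}})\le uu'(e^{\gamma\sqrt{ss'}}-1)\le\gamma uu'\sqrt{(e^s-1)(e^{s'}-1)}.$$
The last step uses convexity, and then Cauchy–Schwarz on the exponential series. So these two indicators have correlation at most $\gamma$.

Condition on $U_t$ in $\mathcal G$ and fix $j\ne J$. Put
$$\hat e_l=\frac{h_l'(U_{tl})}{T_l}\sum_{i\ne t}I_{il}(1_{\{U_{il}\le U_{tl}\}}-U_{tl}).$$
By Lemma 3, $e_{tl}-\hat e_l$ has conditional $L^1$ norm $\lesssim\varepsilon^2U_{tl}^{a_l-1}$. The variables $\hat e_j$ and $\hat e_J$ have variances of order $\varepsilon^2\tau_j^2$ and $\varepsilon^2\tau_J^2$, and correlation at most $\gamma$. Their difference therefore has standard deviation at least $c\varepsilon\bar\tau_j$.

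Since $R_t\ge(e_{tj}-e_{tJ}-\Gamma_j)_+$, inequality (9) gives
$$\mathbb E[R_t\mid U_t]\ge c\varepsilon\bar\tau_j1_{\{\Gamma_j\le\varepsilon\bar\tau_j\}}-K\varepsilon^2\sum_lU_{tl}^{a_l-1}.$$
Average over $j\ne J$ and integrate over $\mathcal G$. As $\mathbb E[\bar\tau_j1_{\mathcal G^c}]\lesssim\varepsilon$, we obtain $\mathbb E\Delta\ge cQ(\varepsilon)-K\varepsilon$. Lemma 1 concludes. □

These lemmas determine the rate. Write $D(z)=\mathbb P(Z\le z)-\Phi(z)$ and $d_T=\sup_z|D(z)|$.

**Theorem 1.** *Assume Condition 1 and $T_*\ge p_0T$. For every $T$,*
$$d_T+|\mathbb EZ|+|\mathbb EZ^2-1|\le Kr_T,$$
*where $K$ depends only on $d,a,\kappa,p_0$. If Condition 2 also holds, then*
$$\min(d_T,\mathbb EZ)\ge cr_T-KT^{-1/2},$$
*with constants depending also on $\gamma$. In that case $d_T+T^{-1/2}\asymp r_T$.*

*Proof.* The moment bounds follow from $Z=W+\Xi$ and Lemmas 4–6. Since $U_i$ is independent of $(W-\zeta_i,\Xi^{(i)})$, Theorem 2.1 of [CS07] gives
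$$d_T\le6.1\sum_i\mathbb E|\zeta_i|^3+\mathbb E|W\Xi|+\sum_i\mathbb E|\zeta_i(\Xi-\Xi^{(i)})|.\tag{10}$$
By Lemma 5 with $V=1$, this is $\lesssim r$.

For the lower bound, let $V=|W|+\Delta$, so that $\mathbb E[\Delta V]\lesssim r$. As $\Delta\ge0$, for every $b>0$
$$\mathbb E[\arctan(W+\Delta)-\arctan W]\ge\frac{\mathbb E[\Delta1_{\{V\le b\}}]}{1+b^2}\ge\frac{\mathbb E\Delta-Kr/b}{1+b^2}.$$
Take $b$ to be a large constant. Lemma 6, Lemma 4 and (9) give
$$cr-K\varepsilon\le\mathbb E\arctan Z=-\int\frac{D(z)}{1+z^2}\,dz\le4d_T.\tag{11}$$
□

Put $\theta(w)=\min_{j\ne J(w)}\theta_j(w)$.

**Corollary 1.** *Assume Conditions 1 and 2 and $T_*\ge p_0T$, and let $0<\alpha\le1$.*

1. *$d_T=O(T^{-\alpha/2})$ if and only if $\mu\{\theta\le\eta\}=O(\eta^\alpha)$ as $\eta\to0$. If $\alpha<1$ and $\mu\{\theta\le\eta\}\asymp\eta^\alpha$, then $d_T\asymp T^{-\alpha/2}$ as $T\to\infty$.*
2. *For the λ-FMadogram, (1) holds. Moreover $d_T=O(T^{-\alpha/2})$ if and only if*
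$$A(\lambda+\eta)+A(\lambda-\eta)-2A(\lambda)=O(\eta^{1+\alpha}).$$
3. *For every $\lambda\in(0,1)$ and every positive sequence $\eta_T\to0$, there is a continuously differentiable $A$, satisfying Condition 1, with $d_T/\eta_T\to\infty$.*

*Proof.* Let $\beta_0=\min(3,\min_{j,l}\beta_{jl})>1$. Then
$$\mu\{\theta\le\varepsilon\}\lesssim r\lesssim\varepsilon+\sum_{i\ge0}2^{-i\beta_0}\mu\{\theta\le2^i\varepsilon\},$$
and part 1 follows from Theorem 1.

For $d=2$ we have $A(t)=\ell(1-t,t)$, and in the coordinate $s=w_1$ the restriction of $H$ to $(0,1)$ is $dA'$. Also $L=A(\lambda)/\{\lambda(1-\lambda)\}$, so $\beta_{12}=\beta$. Near $\lambda$ we have $\theta\asymp|s-\lambda|$ and $w^*\asymp1$. Away from $\lambda$, the integrands in (1) and in $r$ are both $O(\varepsilon)$. This proves (1). The second difference of $A$ equals $\int(\eta-|s-\lambda|)_+\,dA'(s)$, which gives the rest of part 2.

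For part 3, choose an atomless probability $H_0$ on $(0,1)$, symmetric about $\lambda$, such that $H_0([\lambda-\varepsilon,\lambda+\varepsilon])/(\eta_T+\varepsilon)\to\infty$. Let $H$ be $H_0$ plus masses $\lambda$ at $0$ and $1-\lambda$ at $1$, and apply (1). □

We now identify the error itself. Until Theorem 2, the copula is fixed, $T\to\infty$ and $\pi_T\to\pi$. The quantities $\sigma,\Psi,\Psi_*,p_j$ refer to the limit $\pi$.

**Definition 3.** *Let $(I',U')$ be an independent copy of $(I,U)$. Given $U=u$, let $(N,G_1,\dots,G_d)$ be a centred Gaussian vector with the same covariance as*
$$\Big(\Psi(I',U'),\ \big(h_j'(u_j)\,p_j^{-1}I_j'\,(1_{\{U_j'\le u_j\}}-u_j)\big)_{j\le d}\Big).$$
*Put*
$$M_T(z)=\frac1\sigma\,\mathbb E\Big[\max_j\{G_j-G_J-\sqrt T\,\Gamma_j\}\ \Big|\ N=z\Big].$$
*With $\rho_j(u)=\mathbb E[\Psi\,p_j^{-1}I_j(1_{\{U_j\le u\}}-u)]$, put $P(z)=\alpha_0+\alpha_2(z^2-1)$, where*
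$$\alpha_0=\frac1\sigma\sum_j\frac{a_j(a_j+1)}{2p_j}\,\mathbb E\big[c_jU_j^{a_j-1}(1-U_j)\big],$$
$$\alpha_2=\frac{\mathbb E\Psi^3}6+\frac1\sigma\sum_j\mathbb E\Big[c_j\Big\{\Psi_*(U)h_j'(U_j)\rho_j(U_j)+\tfrac12h_j''(U_j)\rho_j(U_j)^2\Big\}\Big].$$

These expectations are finite because $|\rho_j(u)|\lesssim u(1-u)$. Given $U$ and $N=z$, the variable $G_j$ is $zh_j'(U_j)\rho_j(U_j)=O(|z|\tau_j)$ plus a centred Gaussian variable that does not depend on $z$ and has variance $\lesssim\tau_j^2$. So $M_T$ is nonnegative and convex.

An index $j\ne J$ affects the maximum only if $G_j-G_J\ge\Gamma_j/\varepsilon$. Markov's inequality and Lemma 1 therefore give, for almost every $z$,
$$M_T(z)+|M_T'(z)|\lesssim(1+|z|)^6\,r.\tag{12}$$

We first prove the expansion for smooth test functions.

**Lemma 7.** *Uniformly over functions $F$ whose first four derivatives are bounded by a given constant,*
$$\mathbb EF(Z)-\mathbb EF(N)=\mathbb E\big[F'(N)\{M_T(N)+\varepsilon P(N)\}\big]+o(r).$$

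*Proof.* Put $f=F'$. By Lemma 5, $\mathbb EF(Z)=\mathbb EF(W)+\mathbb E[f(W)(B+\Delta)]+O(r^2)$. Lindeberg's replacement argument gives
$$\mathbb EF(W)=\mathbb EF(N)+\frac\varepsilon6\,\mathbb E\Psi^3\,\mathbb Ef''(N)+o(\varepsilon),$$
and $\mathbb Ef''(N)=\mathbb E[f(N)(N^2-1)]$. It remains to treat $B$ and $\Delta$.

*The term $B$.* Define
$$\chi_j(U_t,U_i)=c_{tj}h_j'(U_{tj})(1_{\{U_{ij}\le U_{tj}\}}-U_{tj})-\psi_j(U_{ij}).$$
This kernel is integrable and centred in each argument. We have the identity
$$B_j=\frac{\sqrt T}{T_*T_j}\sum_tI_{t*}\{c_{tj}h_j'(U_{tj})(1-U_{tj})-\psi_j(U_{tj})\}+\frac{\sqrt T}{T_*T_j}\sum_{t\ne i}I_{t*}I_{ij}\chi_j(U_t,U_i)+\frac{\sqrt T}{T_*}\sum_tI_{t*}c_{tj}\tilde e_{tj}.$$
By the law of large numbers, the first term is $\varepsilon p_j^{-1}\mathbb E[c_jh_j'(U_j)(1-U_j)]+o(\varepsilon)$ in $L^1$.

For the second term, expand $f(W)$ around $W-\zeta_t-\zeta_i$. Because $\chi_j$ is centred in each argument,
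$$\mathbb E[f(W)\chi_j(U_t,U_i)]=\mathbb Ef''(N)\,\mathbb E[\zeta_t\zeta_i\chi_j(U_t,U_i)]+O(\varepsilon^3).$$
After summation, it contributes $\varepsilon\,\mathbb Ef''(N)\,\mathbb E[c_j\Psi_*(U)h_j'(U_j)\rho_j(U_j)]+o(\varepsilon)$.

For the third term, condition on $U_t$, with $U_{tj}=u$. The central limit theorem and the second-order delta method give
$$\mathbb E[f(W)\,T\tilde e_{tj}\mid U_t]-\tfrac12h_j''(u)\big\{p_j^{-1}u(1-u)\,\mathbb Ef(N)+\rho_j(u)^2\,\mathbb Ef''(N)\big\}\to0.$$
Lemma 3 supplies both the uniform integrability and the dominating function $Ku^{a_0-1}$. Adding the three contributions and the third cumulant of $W$ gives $\varepsilon\,\mathbb E[f(N)P(N)]+o(\varepsilon)$.

*The term $\Delta$.* For a complete row $t$,
$$R_t/\varepsilon=\max_j\{(e_{tj}-e_{tJ})/\varepsilon-\Gamma_j/\varepsilon\}.$$
We compare $\mathbb E[f(W)R_t/\varepsilon]$ with $\mathbb E[f(N)\max_j\{G_j-G_J-\Gamma_j/\varepsilon\}]$, taking $U=U_t$.

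Let $\mathcal B$ be the event that $U_l(1-U_l)<\varepsilon^{2-2a_0}$ for some $l$. By Lemma 3, its contribution to either expectation is at most
$$K\sum_l\mathbb E[U_l^{a_0-1/2}1_{\mathcal B}]\lesssim\mathbb P(\mathcal B)^{1/2+a_0}\lesssim\varepsilon^{1+a_0-2a_0^2}=o(\varepsilon).$$
Off $\mathcal B$, fix $b\ge1$ and call $j\ne J$ *near* if $\Gamma_j\le b\varepsilon\bar\tau_j$. Keep only $J$ and the near indices in both maxima. By Markov's inequality and the last assertion of Lemma 1, this costs $O(r/b)$.

Given $U_t$ off $\mathcal B$, consider the vector $(W,(e_{tl}/(\varepsilon\tau_l))_l)$. By Lemma 3, it is a sum of independent centred vectors of size $O(\varepsilon^{a_0})$, plus a remainder of $L^2$ norm $O(\varepsilon^{a_0})$. Its covariance differs from that of $(N,(G_l/\tau_l)_l)$ by $o(1)$, uniformly in $U_t$.

After division by $\max_{j\text{ near}}\bar\tau_j$, the truncated maximum is a Lipschitz function of the last $d$ coordinates, with bounded constant, and it vanishes at the origin. Apply Lindeberg's theorem along an arbitrary sequence of values of $U_t$. It shows that the two conditional expectations differ by $o(1)\max_{j\text{ near}}\bar\tau_j$, uniformly. If no index is near, both vanish.

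The expectation of this difference is at most $o(1)\,Q(b\varepsilon)=o(r)$. Letting $b\to\infty$ gives $\mathbb E[f(W)\Delta]=\mathbb E[f(N)M_T(N)]+o(r)$. □

To pass from smooth functions to indicators, we need a local limit theorem at the scale $\varepsilon$.

**Lemma 8.** *For every $b>0$,*
$$\sup_z\sup_{0\le u\le b}\big|\mathbb P(z<Z\le z+u\varepsilon)-u\varepsilon\varphi(z)\big|=o(r).$$

*Proof.* Indicators can be enclosed between Lipschitz functions, and finitely many values of $u$ suffice by monotonicity. So it is enough to show that, for each compactly supported Lipschitz function $f$,
$$\mathbb Ef\big((Z-z)/\varepsilon\big)=\varepsilon\varphi(z)\int f+o(r)\quad\text{uniformly in }z.\tag{13}$$

Fix $m$ complete rows and let $\Sigma$ be the sum of their $\zeta_i$. Let $\Xi'$ be $\Xi$ with these rows replaced by independent copies, and put $Z^\circ=W-\Sigma+\Xi'$. Then $Z^\circ$ is independent of the $m$ rows and has the law of $Z-\Sigma$.

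The variance of $W-\Sigma$ is $1-O(m\varepsilon^2)$. Applying (10) to $Z-\Sigma$, after rescaling, gives for large $T$
$$\sup_z|\mathbb P(Z^\circ\le z)-\Phi(z)|\le Kr,\qquad K\text{ independent of }m.\tag{14}$$

Replace $Z$ by $Z^\circ+\Sigma$ in (13). The error is at most a multiple of $\varepsilon^{-1}\mathbb E[|\Xi-\Xi'|1_{\{|Z-z|\le K_m\varepsilon\}}]$, where $K_m$ may depend on $m$ and $f$. Exchange the rows one at a time. At each step apply Lemma 5, with $V$ the indicator that the current statistic lies within $K_m'\varepsilon$ of $z$. By (6) and Theorem 1, $v^2=O(r)$. So the error is $O(r^{3/2})$ for fixed $m$.

Next, $\Sigma/\varepsilon$ converges uniformly to $S_m=\sum_i\Psi_*(U_i)$, summed over the $m$ rows. By (14), substituting $S_m$ costs $o(r)$. We are left with $\mathbb Ef_m((Z^\circ-z)/\varepsilon)$, where $f_m(y)=\mathbb Ef(y+S_m)$.

Let $\varphi_m$ be the centred normal density with variance $\operatorname{Var}S_m$. The summands of $S_m$ are i.i.d., centred, bounded, and nonlattice by Lemma 2. Stone's theorem [Sto65] states that, for each $u>0$,
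$$\mathbb P(y<S_m\le y+u)=u\varphi_m(y)+o(m^{-1/2})\quad\text{uniformly in }y.$$
Hence $f_m=\varphi_m\int f+o(m^{-1/2})$ uniformly. Use this on $|y|\le b'\sqrt m$ and Chebyshev's inequality outside, and let $b'\to\infty$. We obtain
$$\eta_m:=\sum_{n\in\mathbb Z}\ \sup_{[n,n+1]}\Big|f_m-\varphi_m\int f\Big|\longrightarrow0.$$

By (14), $Z^\circ$ falls in any interval of length $\varepsilon$ with probability at most $Kr$. Replacing $f_m$ by $\varphi_m\int f$ therefore costs $O(\eta_mr)$. Finally, $\varphi_m$ has total variation $O(m^{-1/2})$, so (14) gives
$$\mathbb E\varphi_m\big((Z^\circ-z)/\varepsilon\big)=\varepsilon\varphi(z)+o(\varepsilon)+O(r/\sqrt m).$$
Let $T\to\infty$ and then $m\to\infty$. □

With this lemma, Stein's equation shows that the error $D$ varies slowly.

**Lemma 9.** *Uniformly in $z$ and $\eta\in(0,1]$,*
$$|D(z+\eta)-D(z)|\le Kr\sqrt\eta+o(r).$$

*Proof.* The function $f_z(y)=\{\Phi(y\wedge z)-\Phi(y)\Phi(z)\}/\varphi(y)$ solves $f_z'(y)-yf_z(y)=1_{\{y\le z\}}-\Phi(z)$. Differentiating in $z$ and using Mills' inequality gives $|\partial_zf_z|\le1$.

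Put $f=f_{z+\eta}-f_z$ and $\mathcal I=(z,z+\eta]$. Then
$$|f|\le\eta,\qquad|f'(y)|\le\eta(1+|y|)+1_{\mathcal I}(y),$$
and
$$D(z+\eta)-D(z)=\mathbb Ef'(Z)-\mathbb E[Wf(Z)]-\mathbb E[\Xi f(Z)].$$
The last term is $O(\eta r)$.

Let $V=\eta(1+|Z|)+1_{\{\operatorname{dist}(Z,\mathcal I)\le K\varepsilon\}}$. By (6) and Theorem 1, it satisfies the hypothesis of Lemma 5 with $v\lesssim\sqrt{\eta+r}$. The variable $W-\zeta_i+\Xi^{(i)}$ is independent of $\zeta_i$. Hence
$$\mathbb E[Wf(Z)]=\sum_i\mathbb E\big[\zeta_i\{f(Z)-f(Z-\zeta_i)\}\big]+\sum_i\mathbb E\big[\zeta_i\{f(W-\zeta_i+\Xi)-f(W-\zeta_i+\Xi^{(i)})\}\big].$$
By Lemma 5, the second sum is $O(r\sqrt{\eta+r})$. The first is $\sum_i\mathbb E[\zeta_i^2\int_0^1f'(Z-s\zeta_i)\,ds]$.

Since $\|\sum_i\zeta_i^2-1\|_2\lesssim\varepsilon$, we may replace $\mathbb Ef'(Z)$ by $\mathbb E[f'(Z)\sum_i\zeta_i^2]$ at a cost $O(\varepsilon\sqrt{\eta+r})$. It remains to bound
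$$\sum_i\mathbb E\Big[\zeta_i^2\int_0^1\{f'(Z-s\zeta_i)-f'(Z)\}\,ds\Big].$$
Here $f'(y)=yf(y)+1_{\mathcal I}(y)+\text{const}$. The derivative of $yf(y)$ is at most $K\eta(1+y^2)+|y|1_{\mathcal I}(y)$ in absolute value, so this part contributes $O(\varepsilon\sqrt{\eta+r})$.

The indicator contributes $\mathcal J(z+\eta)-\mathcal J(z)$, where
$$\mathcal J(z)=\mathbb E\,\mathcal K\big((Z-z)/\varepsilon\big),\qquad\mathcal K(y)=\sum_i\zeta_i^2\int_0^1\big(1_{\{\varepsilon y\le s\zeta_i\}}-1_{\{y\le0\}}\big)\,ds.$$
The random function $\mathcal K$ is supported in $[-K,K]$ and has total variation $\lesssim1$. Let $\bar{\mathcal K}(y)=\mathbb E\mathcal K(y)$. Symmetrise, order the summands by the size of $\zeta_i$, and apply Doob's inequality. This gives $\|\sup_y|\mathcal K-\bar{\mathcal K}|\|_2\lesssim\varepsilon$.

By Cauchy–Schwarz and Theorem 1, replacing $\mathcal K$ by $\bar{\mathcal K}$ in $\mathcal J$ costs $O(\varepsilon\sqrt r)$. Now $\bar{\mathcal K}$ is a signed mixture, of bounded total weight, of indicators of subintervals of $[-K,K]$. So Lemma 8 yields $\mathcal J(z)=\varepsilon\varphi(z)\int\bar{\mathcal K}+o(r)$, uniformly in $z$. Hence $\mathcal J(z+\eta)-\mathcal J(z)=O(\varepsilon\eta)+o(r)$. □

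We can now prove the main result.

**Theorem 2.** *Assume Condition 1, $T_*\ge p_0T$ and $\pi_T\to\pi$. Then, as $T\to\infty$,*
$$\sup_{z\in\mathbb R}\Big|\mathbb P\Big(\frac{\sqrt T(\hat\nu_T-\nu)}{\sigma_T}\le z\Big)-\Phi(z)+\varphi(z)\Big\{M_T(z)+\frac{P(z)}{\sqrt T}\Big\}\Big|=o(r_T).$$
*In particular, the remainder is $o(T^{-1/2})$ whenever $\mu\{\theta\le\eta\}=O(\eta)$.*

*Proof.* Put $\mathcal E=D+\varphi\,(M_T+\varepsilon P)$, and let $\omega$ be a smooth probability density supported in $[0,\eta]$. Lemma 7, applied to $F(y)=\int_{y-z}^\infty\omega$, gives
$$\int\omega(y)\,\mathcal E(z+y)\,dy=o(r)\quad\text{uniformly in }z.$$
By Lemma 9 and (12), $|\mathcal E(z+y)-\mathcal E(z)|\le Kr\sqrt\eta+o(r)$ for $0\le y\le\eta$. Thus $\limsup_T\sup_z|\mathcal E(z)|/r\le K\sqrt\eta$, and we let $\eta\to0$.

The last assertion follows from the upper bound on $r$ in the proof of Corollary 1. □

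Finally, we let the missing entries be random, as in [Ms] and [BDLT22].

**Condition 3.** *The vectors $I_t$ are i.i.d. with law $\pi$ and independent of the $X_t$, and $p=\mathbb P(I_{t*}=1)>0$. We set $\hat\nu_T=0$ if $T_*=0$.*

**Theorem 3.** *Under Conditions 1 and 3, Theorem 1, Corollary 1 and Theorem 2 hold for $\sqrt T(\hat\nu_T-\nu)/\sigma(\pi)$, with $p_0=p/2$ and the same $r_T$, $M_T$ and $P$. Condition 2 is required in the same statements as before.*

*Proof.* Condition on the indicators. By Hoeffding's inequality, the event $T_*<pT/2$ has exponentially small probability. Since $\hat\nu_T$ is bounded, it can be neglected.

By Lemma 2, $\sigma(\cdot)$ is bounded below and has bounded first and second derivatives on the set of laws with $\mathbb EI_*\ge p_0$. Also $\mathbb E\pi_T=\pi$. So, after discarding that event, $s_T=\sigma(\pi)/\sigma_T$ satisfies
$$\mathbb E(s_T-1)=O(\varepsilon^2),\qquad\mathbb E(s_T-1)^2=O(\varepsilon^2).$$
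The new statistic is $Z/s_T$. This rescaling changes the upper bounds of Theorem 1, the mean, and the expectation in (11) by $O(\varepsilon)$. Averaging proves Theorem 1, and Corollary 1 follows.

For the expansion, $\pi_T\to\pi$ almost surely. The conditional remainder in Theorem 2, divided by $r$, therefore tends to zero. It is bounded, by Theorem 1 and (12), so its expectation also tends to zero.

It remains to average the expansion at the point $s_Tz$. Taylor's formula gives $\mathbb E\Phi(s_Tz)=\Phi(z)+O(\varepsilon^2)$ uniformly in $z$. By (12), evaluating $\varphi\,(M_T+\varepsilon P)$ at $s_Tz$ instead of $z$ changes its expectation by $O(r\varepsilon)$. □

**Remark 1.** Dividing the ranks by $T_j+1$, as in [BDLT22], changes $\hat\nu_T$ by $O(1/T)$. This leaves Theorem 1 and Corollary 1 unchanged. The expansion is stated for the normalisation of Definition 1, which is that of [Ms]. All the results standardise by the true $\sigma$; studentised statistics are not treated here.

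## References

[BCEV26] Axel Bücher, Yeonjoon Choi, Katharina Effertz, and Stanislav Volgushev. Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585, 2026.

[BDLT22] Alexis Boulin, Elena Di Bernardino, Thomas Laloë, and Gwladys Toulemonde. Non-parametric estimator of a multivariate madogram for missing-data and extreme value framework. *J. Multivariate Anal.*, 192, 2022. arXiv:2112.13575.

[BGvZ86] Peter J. Bickel, Friedrich Götze, and Willem R. van Zwet. The Edgeworth expansion for U-statistics of degree two. *Ann. Statist.*, 14:1463–1484, 1986.

[Bol84] Erwin Bolthausen. An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete*, 66:379–386, 1984.

[CGS11] Louis H. Y. Chen, Larry Goldstein, and Qi-Man Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[CS07] Louis H. Y. Chen and Qi-Man Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13(2):581–599, 2007.

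[dH84] Laurens de Haan. A spectral representation for max-stable processes. *Ann. Probab.*, 12:1194–1204, 1984.

[Hal82] Peter Hall. *Rates of Convergence in the Central Limit Theorem*. Pitman, 1982.

[MPN+17] Giulia Marcon, Simone A. Padoan, Philippe Naveau, Pietro Muliere, and Johan Segers. Multivariate nonparametric estimation of the Pickands dependence function using Bernstein polynomials. *J. Statist. Plann. Inference*, 183:1–17, 2017.

[Ms] Untitled manuscript on the asymptotic variance of the λ-FMadogram, with complete and missing data.

[NGCD09] Philippe Naveau, Armelle Guillou, Dan Cooley, and Jean Diebolt. Modelling pairwise dependence of maxima in space. *Biometrika*, 96(1):1–17, 2009.

[Sch26] Walter Schneller. Edgeworth expansions for linear rank statistics – consolidated version. arXiv:2607.05284, 2026.

[Sto65] Charles Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.*, 36:546–551, 1965.
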